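# Sharp Thresholds for Adaptive Sampling in Online Stochastic Difference-of-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The online stochastic proximal DC algorithm of Ye, Cui and Wang (2025) sets its next sample sizes from its last step $d$. In dimension $p$, their step test asks for more than order $p\|d\|^{-4}$ samples of the convex component and $p\|d\|^{-2}$ samples of the concave one. We determine how far this can be reduced for Lipschitz convex sample functions, independent batches, and distributions with summable Wasserstein drift. Suppose that the batch sizes keep $L_g^2/(N_g-1)+L_h^2/(N_h-1)$ below the larger of $\theta\mu^2\|d\|^2$ and a summable floor, where $L_g,L_h$ are Lipschitz constants and $\mu$ is the proximal parameter. If subgradients come from a fixed measurable selector, this guarantees almost sure criticality of all accumulation points if and only if $\theta\le1$, in every dimension. If any subgradient of the sample average may be used, the threshold is of order $1/p$. Above that order, and for large $p$, the greedy subgradient choice of the complete DCA almost surely fails on a static problem with quadratic growth and a unique critical point.

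## 1. Introduction

We study stochastic difference-of-convex (DC) programs

$$\underset{x\in C}{\text{minimize}}\;\; f(x)\triangleq\underbrace{\mathbb E_{\xi\sim P_\xi}[G(x,\xi)]}_{\triangleq g(x)}-\underbrace{\mathbb E_{\zeta\sim P_\zeta}[H(x,\zeta)]}_{\triangleq h(x)},\tag{1}$$

where $C\subset\mathbb R^p$ is closed and convex, and $G,H$ are convex and Lipschitz in $x$. Neither function needs to be smooth.

Ye, Cui and Wang (2025) solve (1) with an online stochastic proximal DC algorithm (ospDCA). Each iteration draws $N_g$ fresh samples for $g$ and $N_h$ for $h$, from distributions that may drift. It then linearizes the sampled $h$ and solves a proximal subproblem.

Two features distinguish their method. First, it may use any subgradient of the sampled $h$, with no measurable selector. Second, its *Stepsize Norm Condition* sets the next sample sizes from the last step $d$. Up to predetermined caps, and suppressing constants other than $p$, the condition requires

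$$N_g\gtrsim\big(\sqrt p\,\|d\|^{-2}\big)^{1/\alpha_g},\qquad N_h\gtrsim\big(p\,\|d\|^{-2}\big)^{1/\alpha_h},\qquad \alpha_g<\tfrac12,\quad\alpha_h<1.$$

Such a rule creates feedback. Sampling error lengthens a step, a longer step reduces the next batch, and a smaller batch increases the error. A constant factor in the sample size can therefore decide whether the method converges at all. We find the point at which this feedback becomes unstable, and show that it depends on how subgradients are chosen.

We measure a rule by a level $\theta$, which bounds the ratio of its worst-case sampling variance to $\mu^2\|d\|^2$ (Condition 4.2). Larger $\theta$ means fewer samples. Under Lipschitz continuity, independence of the two batches and summable drift, our contributions are as follows.

- With a measurable selector, every $\theta\le1$ gives almost sure criticality of all accumulation points (Theorem 4.4). Both components then need only order $\|d\|^{-2}$ samples, with no dependence on the dimension.

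- The constant $1$ is exact. Every $\theta>1$ fails on a one-dimensional convex problem with summable drift, however fast the caps grow. It also fails under static distributions if $p>5+2/(\theta-1)$, or if the caps grow almost linearly (Theorem 5.2).

- With arbitrary subgradients, the threshold is of order $1/p$ (Theorems 4.4 and 6.1). Thus order $p\|d\|^{-2}$ samples are sufficient, and in the worst case necessary, for each component. The lower bound holds for a classical choice, namely the subgradient with the best subproblem value.

In particular, the unequal exponents in the original condition are not intrinsic, while the freedom to choose any subgradient costs a factor of order $p$.

### 1.1. Related Literature

**Adaptive sampling.** The norm test (Carter, 1991; Byrd et al., 2012) and the inner product test (Bollapragada et al., 2018) compare the sampling error with the gradient at the current point of a smooth problem. Xie et al. (2024) treat constrained and composite problems. Limits of tests run on the current sample are discussed in the preprint arXiv:2612.28818. We use the previous step, as in Condition 5.2 of Ye et al. (2025), which is the closest earlier work. That paper proves sufficiency only, and we know of no earlier lower bound for its rule. The online DCA of Le Thi et al. (2024) assumes a measurable selector.

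**Stability of proximal steps.** Regularized sample average approximation (SAA) has generalization error $O(L^2/(\mu n))$ (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). Wang et al. (2017) and Deng and Gao (2021) apply this to minibatch proximal methods. We use the same idea, with an extra averaging step that gives the exact leading constant.

**Lower bounds for SAA.** Feldman (2016) attaches independent random bits to exponentially many separated directions, and shows that uniform convergence of convex losses depends on the dimension. Section 6 borrows this device. Related failures for subdifferentials appear in Tian and Royset (2025) and Areces et al. (2026). These results concern a single batch. They do not imply a failure of ospDCA, because the freedom to select a subgradient disappears once the iterate leaves a kink. Our construction returns the iterates to such kinks at every scale.

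## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, $\mathcal N_C$ for the normal cone, and $W_1$ for the Wasserstein-1 distance. A point $x\in C$ is *critical* if $(\partial g(x)+\mathcal N_C(x))\cap\partial h(x)\neq\emptyset$. Given a filtration $(\mathcal F_t)$, we put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Besides standard probability inequalities, we use two published results.

*Dudley's bound* (Vershynin, 2018, Theorem 8.1.6, with the covering numbers of a ball). Let $Z$ be a continuous process on a subset of $\mathbb B(0,\rho)\subset\mathbb R^p$ containing $0$. Suppose that $Z(0)=0$ and $\mathbb Ee^{u(Z(d)-Z(d'))}\le e^{u^2\nu\|d-d'\|^2/2}$ for all $u,d,d'$. Then, for an absolute constant $K_1$ and all $u\ge0$,

$$\mathbb P\{\sup|Z|>K_1\rho\sqrt\nu(\sqrt p+u)\}\le2e^{-u^2}.\tag{2}$$

*Cube slicing* (Ball, 1986). Every hyperplane section of a unit cube has volume at most $\sqrt2$. Hence the mean of $n$ independent uniform variables on $[-1,1]$ has density at most $\sqrt n$.

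All our lower bounds use the following standard drift criterion. Proofs are given in the appendix.

**Lemma 2.1.** *Let $\Phi_t$ be adapted and bounded below by a constant, let $c_t\ge0$ be adapted, and let $A_t\in\mathcal F_t$. Suppose that $\Phi_t<\infty$ and $\mathbb E_t\Phi_{t+1}\le\Phi_t-c_t$ on $A_t$. Then $\sum_tc_t<\infty$ almost surely on the event that $A_t$ holds for all large $t$.*

## 3. The SAA Error of a Proximal Step

**Assumption 3.1.** (Functions) The set $C$ is closed and convex, and $f$ is bounded below on $C$. The Carathéodory functions $G(\cdot,\xi)$ and $H(\cdot,\zeta)$ are convex and have finite expectations. On an open convex set $U\supset C$, they are Lipschitz with constants $L_g>0$ and $L_h>0$.

The neighborhood $U$ ensures that subgradients are bounded at boundary points of $C$. Bars denote averages over i.i.d. samples, and $\bar f=\bar g-\bar h$.

**Lemma 3.2.** *Under Assumption 3.1, let $q$ be deterministic, continuous and $\mu$-strongly convex. Let $\hat x$ minimize $q+\bar g$ over $C$, where $\bar g$ uses $n$ samples. Then*

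$$\mathbb E[g(\hat x)-\bar g(\hat x)]\le\Big(1+\frac1n\Big)\frac{L_g^2}{\mu n}.$$

**Remark 1.** The usual replace-one argument gives $2L_g^2/(\mu n)$, which would miss the threshold by a factor of two. The leading constant $1$ is optimal. For $C=\mathbb R^p$, $q=\mu\|x\|^2/2$ and centered linear losses with slopes of norm $L_g$, the left side equals $L_g^2/(\mu n)$.

When the subgradient is chosen after inspecting the batches, we need a uniform estimate.

**Lemma 3.3.** *Under Assumption 3.1, fix $x\in C$ and $\mu>0$. Take independent batches of sizes $N_g,N_h$, and let $\nu\ge L_g^2/N_g+L_h^2/N_h$. For an absolute constant $K_0$,*

$$\mathbb E\sup_{d\in C-x}\Big\{(f-\bar f)(x+d)-(f-\bar f)(x)-\frac\mu2\|d\|^2\Big\}\le\frac{K_0\,p\,\nu}{\mu}.$$

## 4. The Algorithm and Convergence

### 4.1. The Algorithmic Framework

At time $t$ the data come from $P_{\xi,t}$ and $P_{\zeta,t}$. The corresponding expectations are $g_t$, $h_t$ and $f_t=g_t-h_t$. Let $\mathcal F_t$ contain all information available before the batches of iteration $t$ are drawn.

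---

**Algorithm 1** ospDCA (Ye et al., 2025)

Fix $x_0\in C$. For $t=0,1,2,\dots$:

1. Choose $\mathcal F_t$-measurable sample sizes $N_{g,t},N_{h,t}\ge2$.
2. Draw two fresh, mutually independent i.i.d. batches from $P_{\xi,t}$ and $P_{\zeta,t}$. Form $\bar g_t$ and $\bar h_t$.
3. Select an $\mathcal F_{t+1}$-measurable $\bar y_t\in\partial\bar h_t(x_t)$.
4. Set $x_{t+1}=x_t+d_t$, where $d_t$ solves
$$\min_{d\in C-x_t}\ \bar g_t(x_t+d)-\langle\bar y_t,d\rangle+\frac{\mu_t}2\|d\|^2.\tag{3}$$

---

We single out two ways to perform Step 3.

- A *samplewise* selection averages $\tau(x_t,\zeta)$ over the batch, where $\tau(x,\zeta)\in\partial_xH(x,\zeta)$ is a fixed Borel map.
- A *greedy* selection minimizes the optimal value of (3) over $\bar y_t\in\partial\bar h_t(x_t)$, with any tie-breaking.

The greedy selection is the subgradient choice of the complete DCA (Pham Dinh and Le Thi, 1997), applied to the sampled proximal problem. Pang et al. (2017) use a related search over active pieces to reach directional stationarity.

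The remaining hypotheses are those of Ye et al. (2025).

**Assumption 4.1.** (Distributions and Parameters)

(a) For every $x\in U$, the maps $G(x,\cdot)$ and $H(x,\cdot)$ are Lipschitz with constants $L_\xi$ and $L_\zeta$.

(b) $P_{\xi,t}\to P_\xi$ and $P_{\zeta,t}\to P_\zeta$ in $W_1$, and the sequence
$$\Delta_t\triangleq L_\xi W_1(P_{\xi,t+1},P_{\xi,t})+L_\zeta W_1(P_{\zeta,t+1},P_{\zeta,t})$$
is summable.

(c) The parameters $\mu_t$ are predetermined, and $0<\check\mu\le\mu_t\le\hat\mu$.

A *floor* is a deterministic sequence $\omega_t>0$ with $\sum_t\omega_t<\infty$. For $t\ge1$ and $\theta>0$, define

$$\nu_t\triangleq\frac{L_g^2}{N_{g,t}-1}+\frac{L_h^2}{N_{h,t}-1},\qquad\Lambda_t\triangleq\max\{\theta\mu_t\mu_{t-1}\|d_{t-1}\|^2,\ \omega_t\}.$$

**Condition 4.2.** A sampling rule satisfies the **Stepsize Norm Condition at level $\theta$** if $\nu_t\le\Lambda_t$ for all $t\ge1$.

The floor plays the role of the sample size caps, since batches larger than order $1/\omega_t$ are never required. One admissible rule is

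$$N_{g,t}=N_{h,t}=1+\big\lceil(L_g^2+L_h^2)/\Lambda_t\big\rceil.\tag{4}$$

### 4.2. Convergence Analysis

**Lemma 4.3.** *(Expected Descent) Under Assumptions 3.1 and 4.1, a samplewise selection satisfies*

$$\mathbb E_t\big[f_{t+1}(x_{t+1})+\mu_t\|d_t\|^2\big]\le f_t(x_t)+\frac{\nu_t-L_g^2N_{g,t}^{-3}-L_h^2N_{h,t}^{-3}}{\mu_t}+\Delta_t,\tag{5}$$

*and every selection satisfies*

$$\mathbb E_t\Big[f_{t+1}(x_{t+1})+\frac{\mu_t}2\|d_t\|^2\Big]\le f_t(x_t)+\frac{K_0\,p\,\nu_t}{\mu_t}+\Delta_t.\tag{6}$$

**Theorem 4.4.** *Let Assumptions 3.1 and 4.1 and Condition 4.2 hold. Suppose that either*

*(a) the selection is samplewise and $\theta\le1$, or*

*(b) the selection is arbitrary and $\theta\le1/(4K_0p)$.*

*Then, with probability 1, $d_t\to0$ and every accumulation point of $\{x_t\}$ is critical.*

## 5. A Lower Bound for the Stepsize Norm Condition

Condition 4.2 permits oversampling. Our lower bounds apply to rules that asymptotically take no more samples than it requires.

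**Definition 5.1.** A sampling rule is *$\theta$-frugal* if $\nu_t\to0$ and $\liminf_t\nu_t/\Lambda_t\ge1$ on every path along which $d_t\to0$.

Rule (4) is $\theta$-frugal. The definition places no restriction on how the samples are divided between the two components.

**Theorem 5.2.** *Let $\theta>1$ and $\mu_t\equiv1$, and consider any of the following cases.*

*(a) $p=1$, the floor is arbitrary, and the distributions may vary in time.*

*(b) $p=1$, the distributions are static, and $\sum_t\omega_t^\beta=\infty$ for every $\beta<1$.*

*(c) $p>5+2/(\theta-1)$, the floor is arbitrary, and the distributions are static.*

*There is an instance satisfying Assumptions 3.1 and 4.1 on which every $\theta$-frugal rule produces a noncritical accumulation point with probability 1. It has $L_g=L_h=1$, $C=\mathbb B(0,3)$, smooth sample functions, and $f(x)=a\|x\|^2/2$ for some $a>0$.*

Case (b) includes $\omega_t=1/(t\log^2(t+1))$. In cases (a) and (b), the proof shows that some moment of the step of order $\alpha<2$ expands. Convergence would then force the steps, the gradients and $\sqrt{\omega_t}$ to be $\alpha$-summable. However, summable drift can supply gradients that are only square summable. The mechanism is related to the heavy tails of random linear recursions (Kesten, 1973), although we do not use that theory.

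**Remark 2.** A rule with $\nu_t\asymp\max\{\|d_{t-1}\|^\kappa,\omega_t\}$ and $0<\kappa<2$ is $\theta$-frugal for every $\theta$, after rescaling the floor. Hence the exponent $2$ cannot be lowered for either component.

## 6. The Cost of Arbitrary Subgradient Selection

**Theorem 6.1.** *There are absolute constants $K$ and $p_0$ with the following property. For every $p\ge p_0$ there is an instance with static distributions, compact $C$ and $L_g=L_h=100$, satisfying Assumptions 3.1 and 4.1 with $\mu_t\equiv1$, such that:*

*(i) the origin is the only critical point, and $f(x)\ge f(0)+\|x\|^2/2$ on $C$;*

*(ii) for every $\theta\ge K/p$, every floor and every $\theta$-frugal rule, Algorithm 1 with greedy selection and $x_0=0$ has a noncritical accumulation point with probability 1.*

If $K/p\le\theta\le1$, rule (4) on this instance therefore converges almost surely with a samplewise selection, and fails almost surely with the greedy one. Since $\nu_t$ is governed by the smaller batch, undersampling either component causes the failure.

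**The construction.** Let $m=\lfloor p/2\rfloor-1$ and $J=\lfloor e^{m/16}/2\rfloor$. Choose $w_1,\dots,w_{2J}\in\{\pm m^{-1/2}\}^m$ with pairwise inner products at most $1/2$. Such vectors exist, because a random pair violates this bound with probability at most $e^{-m/8}$. On $\mathbb R^{m+1}$, with first coordinate $u^{(1)}$, define

$$v_j=\frac{(1,w_j)}{\sqrt2},\qquad\ell(u)=\sqrt2\,u^{(1)},\qquad e_j(u)=\ell(u)-\langle v_j,u\rangle,$$

$$\phi(u,a)=\max_{j\le2J}\{a_j\ell(u)-16e_j(u)\},\qquad a\in[-1,1]^{2J}.$$

The variable is $x=(u_1,u_2)$, and $C=\operatorname{conv}\{0,2v_1,\dots,2v_{2J}\}^2$. If $p$ is odd, we add one coordinate constrained to be zero. Put

$$G(x,\xi)=\tfrac12\big(\ell(u_1)+\ell(u_2)\big)^2+\sum_{i=1}^2\phi(u_i,\xi_i),\qquad H(x,\zeta)=\sum_{i=1}^2\big[\phi(u_i,\zeta_i)+3\phi(u_i,0)\big].\tag{7}$$

The vectors $\xi_1,\xi_2,\zeta_1,\zeta_2$ are independent copies of $(\upsilon,-\upsilon)$, where $\upsilon$ is uniform on $[-1,1]^J$. At a given iteration, let $\epsilon_{ij}=\bar\zeta_{ij}-\bar\xi_{ij}$ be the difference of the batch means.

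**Lemma 6.2.** *The greedy iterates from $x_0=0$ have the form $(\lambda_1v_{j_1},\lambda_2v_{j_2})$ with $\lambda\in[0,2]^2$. The next amplitudes $\lambda'$ are the unique solution of*

$$\lambda_i'=\tfrac12(b_i-\lambda'_{3-i})_+,\qquad b_i=\begin{cases}\lambda_i+\epsilon_{ij_i}&\text{if }\lambda_i>0,\\ \max_j\epsilon_{ij}&\text{if }\lambda_i=0,\end{cases}\tag{8}$$

*and the step has length $\|\lambda'-\lambda\|$.*

Let $n$ be the smaller batch size. A block at zero sits on a kink and picks the best of exponentially many directions, so it receives a push of order $\sqrt{p/n}$. An active block receives noise of order only $1/\sqrt n$. A large push drives the other block exactly to zero, and the two blocks exchange roles. If $n\ll p/\|d\|^2$, the steps grow with each exchange. An exchange occasionally fails, and the proof shows that the process recovers quickly enough to offset these failures.

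Call a level $\theta$ *safe* if, under Assumptions 3.1 and 4.1, Condition 4.2 always implies that all accumulation points are almost surely critical.

**Corollary 6.3.** *Fix any dimension $p$ and any floor. For samplewise selections, $\theta$ is safe if and only if $\theta\le1$. For arbitrary selections, and also for greedy selections, the supremum of the safe levels lies between $c/p$ and $c'/p$, where $c,c'>0$ are absolute constants.*

## 7. Conclusion

The Stepsize Norm Condition has exact threshold $1$ with a samplewise selector, and a threshold of order $1/p$ without one. In both cases the correct exponent is $2$ for both DC components.

Two questions remain. The constants in the $1/p$ threshold are far apart, and our example uses exponentially many affine pieces; we do not know whether a small example exists. Also, if one allows only static distributions and rapidly decaying floors, we locate the samplewise threshold only within $[1,(p-3)/(p-5)]$, for $p\ge6$.

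## A. The Drift Criterion and the SAA Error

### A.1. Proof of Lemma 2.1

*Proof.* Fix integers $T$ and $M$, and let $\sigma$ be the first $t\ge T$ at which $A_t$ fails. On $\{\Phi_T\le M\}$, the process $\Phi_{t\wedge\sigma}+\sum_{T\le k<t\wedge\sigma}c_k$, $t\ge T$, is a supermartingale bounded below. It converges almost surely to a finite limit, so $\sum_kc_k<\infty$ on $\{\sigma=\infty,\Phi_T\le M\}$. Take the union over $T$ and $M$. $\square$

### A.2. Proof of Lemma 3.2

*Proof.* Draw $n+1$ samples, write $G_i=G(\cdot,\xi^i)$, and put $F=q+\frac1n\sum_{i=1}^{n+1}G_i$. Let $z$ minimize $F$ over $C$, and let $z_i$ minimize $F-G_i/n$. Adding the two strong convexity inequalities gives

$$\mu\|z_i-z\|^2\le\frac{G_i(z_i)-G_i(z)}n,\qquad\text{so}\qquad\|z_i-z\|\le\frac{L_g}{\mu n}.$$

The mean $\bar z$ of the $z_i$ minimizes the sum of squared distances to them. By the Cauchy–Schwarz inequality,

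$$\frac1{n+1}\sum_i\|z_i-\bar z\|\le\frac{L_g}{\mu n}.\tag{9}$$

Convexity and Lipschitz continuity give

$$G_i(z_i)-\frac1n\sum_{j\ne i}G_i(z_j)\le G_i(z_i)-G_i\Big(\frac1n\sum_{j\ne i}z_j\Big)\le L_g\frac{n+1}n\|z_i-\bar z\|.$$

Since $z_i$ is independent of $\xi^i$, we have $\mathbb EG_i(z_i)=\mathbb Eg(\hat x)$. By exchangeability, $\mathbb EG_i(z_j)=\mathbb E\bar g(\hat x)$ for $j\ne i$. Average over $i$, take expectations, and apply (9). $\square$

### A.3. Proof of Lemma 3.3

*Proof.* Let $Z(d)=(f-\bar f)(x+d)-(f-\bar f)(x)$, and let $S(\rho)$ be the supremum of $|Z|$ over $(C-x)\cap\mathbb B(0,\rho)$. By Hoeffding's lemma, $Z$ satisfies the hypothesis of (2). Hence $\mathbb ES(\rho)^4\le K_2p^2\nu^2\rho^4$ for an absolute constant $K_2$.

Put $\rho_k=2^k\sqrt{p\nu}/\mu$. Splitting into the shells $\rho_{k-1}<\|d\|\le\rho_k$ bounds the supremum in the lemma by

$$S(\rho_0)+\sum_{k\ge1}\big(S(\rho_k)-\mu\rho_k^2/8\big)_+.$$

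Since $(S-A)_+\le S^4/A^3$ for $S\ge0$ and $A>0$, its expectation is at most $\big(K_2^{1/4}+8^3K_2\sum_{k\ge1}4^{-k}\big)p\nu/\mu$. $\square$

## B. Convergence Analysis

### B.1. Proof of Lemma 4.3

*Proof.* The objective in (3) is $\mu_t$-strongly convex. Comparing its minimizer with $d=0$ gives

$$\bar g_t(x_{t+1})-\bar g_t(x_t)-\langle\bar y_t,d_t\rangle+\mu_t\|d_t\|^2\le0.\tag{10}$$

In particular, $\|d_t\|\le(L_g+L_h)/\mu_t$. Also, $|f_{t+1}-f_t|\le\Delta_t$ on $C$.

For a samplewise selection, $y_t=\mathbb E_t\bar y_t$ belongs to $\partial h_t(x_t)$. By (10),

$$f_t(x_{t+1})-f_t(x_t)+\mu_t\|d_t\|^2\le(g_t-\bar g_t)(x_{t+1})-(g_t-\bar g_t)(x_t)+\langle\bar y_t-y_t,d_t\rangle.$$

Conditionally on $\mathcal F_t$ and $\bar y_t$, Lemma 3.2 bounds the mean of the first term on the right. The second term has mean zero.

For the third term, let $d(y)$ solve (3) with $y$ in place of $\bar y_t$. This map is $1/\mu_t$-Lipschitz, and $d(y_t)$ is conditionally independent of $\bar y_t$. Therefore

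$$\mathbb E_t\langle\bar y_t-y_t,d_t\rangle=\mathbb E_t\langle\bar y_t-y_t,d(\bar y_t)-d(y_t)\rangle\le\frac{L_h^2}{\mu_tN_{h,t}}.$$

Now (5) follows from $\frac1n\le\frac{n+1}{n^2}\le\frac1{n-1}-\frac1{n^3}$.

For any selection, $\langle\bar y_t,d_t\rangle\le\bar h_t(x_{t+1})-\bar h_t(x_t)$. Thus (10) gives $\bar f_t(x_{t+1})-\bar f_t(x_t)\le-\mu_t\|d_t\|^2$, and Lemma 3.3 yields (6). $\square$

### B.2. Proof of Theorem 4.4

*Proof.* The telescoping and the final passage to the limit follow the scheme of Ye et al. (2025, Theorems 5.3 and 4.10). The functions $f_t$ converge uniformly to $f$ on $C$, so they share a lower bound. Put $q_t=\mu_t\mu_{t-1}\|d_{t-1}\|^2$.

In case (a), let $V_t=f_t(x_t)+\mu_{t-1}\|d_{t-1}\|^2$. By (5),

$$\mathbb E_tV_{t+1}\le V_t-\frac{(q_t+\omega_t-\nu_t)+(L_g^2N_{g,t}^{-3}+L_h^2N_{h,t}^{-3})}{\mu_t}+\frac{\omega_t}{\mu_t}+\Delta_t.$$

Both expressions in parentheses are nonnegative, because $\theta\le1$. Taking expectations and summing shows that both are almost surely summable. The second gives $\nu_t\to0$, and the first then gives $q_t\to0$.

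In case (b), let $V_t=f_t(x_t)+\frac12\mu_{t-1}\|d_{t-1}\|^2$. By (6),

$$\mathbb E_tV_{t+1}\le V_t-\frac{q_t}{4\mu_t}+\frac{K_0p\,\omega_t}{\mu_t}+\Delta_t.$$

Hence $\sum_tq_t$ and $\sum_t\nu_t$ are almost surely finite. In both cases we conclude that, almost surely,

$$d_t\to0\qquad\text{and}\qquad\sum_t\big(N_{g,t}^{-3}+N_{h,t}^{-3}\big)<\infty.\tag{11}$$

Fix distinct $x,x'\in U$ and $\varepsilon>0$. Given $\mathcal F_t$, the probability that $|(\bar g_t-g_t)(x)-(\bar g_t-g_t)(x')|>\varepsilon$ is at most $2\exp(-N_{g,t}\varepsilon^2/(2L_g^2\|x-x'\|^2))$. These bounds are almost surely summable by (11). Apply the conditional Borel–Cantelli lemma on a countable dense set, and use the common Lipschitz constant and $g_t\to g$. It follows that, almost surely,

$$\bar g_t(x)-\bar g_t(x')\to g(x)-g(x')\quad\text{locally uniformly on }U\times U.$$

The same holds for $h$.

Let $x_t\to x^*$ along a subsequence. Then $x_{t+1}\to x^*$, and we may assume that $\bar y_t\to y$. Passing to the limit in the subgradient inequality gives $y\in\partial h(x^*)$. Optimality in (3) gives

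$$\bar g_t(x)-\bar g_t(x_{t+1})\ge\langle\bar y_t-\mu_td_t,\,x-x_{t+1}\rangle\qquad(x\in C).$$

In the limit, $x^*$ minimizes $g-\langle y,\cdot\rangle$ over $C$. Hence $y\in\partial g(x^*)+\mathcal N_C(x^*)$. $\square$

## C. The Lower Bound for the Stepsize Norm Condition

### C.1. Two Moment Estimates

**Lemma C.1.** *Let $W=\sum_{k=1}^na_k\Theta_k$, where $a_k>0$ and the $\Theta_k$ are independent and uniform on the unit sphere of $\mathbb R^p$. Put $v=\sum_ka_k^2$, and let $b\in\mathbb R^p$.*

*(i) If $p=1$ and $1\le\alpha<2$, then $\mathbb E|W-b|^\alpha\ge\max\{3^{\alpha/2-1}v^{\alpha/2},|b|^\alpha\}$.*

*(ii) If $p\ge6$, then $\mathbb E\log\|W-b\|^2\ge\log(c_pv)$, where $c_p=(p-5)/(p-3)$.*

*Proof.* (i) Jensen's inequality gives the bound $|b|^\alpha$. Symmetry and convexity give $\mathbb E|W-b|^\alpha\ge\mathbb E|W|^\alpha$. Finally, combine $\mathbb EW^4\le3v^2$ with Hölder's inequality

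$$v\le(\mathbb E|W|^\alpha)^{2/(4-\alpha)}(\mathbb EW^4)^{(2-\alpha)/(4-\alpha)}.$$

(ii) For a unit vector $e$ and $\rho\ge0$, the variables $\|\rho\Theta_1-b\|$ and $\|\rho e-\|b\|\Theta_1\|$ have the same law. Since $\log\|\cdot\|$ is subharmonic, their expected logarithm is at least $\log\rho$. As $W$ is rotationally invariant, it suffices to treat $b=0$.

Let $S_k=\sum_{j\le k}a_j\Theta_j$ and $M_k=\|S_k\|^2+c_p\sum_{j>k}a_j^2$. Condition on $S_{k-1}$, and put $A=M_{k-1}+(1-c_p)a_k^2$. Then $A\ge\|S_{k-1}\|^2+a_k^2$, and

$$M_k=A(1+\rho T),\qquad\rho=\frac{2a_k\|S_{k-1}\|}A,\qquad\rho^2\le\min\Big\{1,\frac{4a_k^2}A\Big\},$$

where $T$ is distributed as one coordinate of $\Theta_1$. The variable $T^2$ has the Beta$(\frac12,\frac{p-1}2)$ law, so $\mathbb E[T^2/(1-T^2)]=1/(p-3)$. Therefore

$$\mathbb E\log(1+\rho T)=\tfrac12\mathbb E\log(1-\rho^2T^2)\ge-\frac{\rho^2}{2(p-3)}\ge-\frac{(1-c_p)a_k^2}A\ge\log\frac{M_{k-1}}A.$$

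Thus $\log M_k$ is a submartingale, with $M_0=c_pv$ and $M_n=\|W\|^2$. $\square$

### C.2. Proof of Theorem 5.2

*Proof.* **The instances.** For $\eta\in(0,1)$, put $a=\eta/5$ and $\kappa=(1-\eta)^3/(1+\eta)^2$. In cases (a) and (b), choose $\alpha\in[1,2)$ close to $2$, and then $\eta$ small, so that

$$\varrho\triangleq3^{\alpha/2-1}(\kappa\theta)^{\alpha/2}>1.$$

In case (c) we have $c_p\theta>1$, and we choose $\eta$ so that $c_p\kappa\theta>1$.

Let $U$ be the open ball of radius $4$. In the static cases, take $\xi,\zeta$ uniform on the unit sphere and

$$G(x,\xi)=\frac a2\|x\|^2+(1-\eta)\langle\xi,x\rangle,\qquad H(x,\zeta)=(1-\eta)\langle\zeta,x\rangle.$$

In case (a), give the sample of $G$ a second coordinate $w\in\{0\}\cup\{\pm4^{-k}:k\ge1\}$. Add to $G$ the term $aw\sin(x/\sqrt{|w|})$, interpreted as zero when $w=0$. Distinct values satisfy $|w|+|w'|\le2|w-w'|$, so $G$ remains Lipschitz in the sample.

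Let $\delta_t=2^{-k}$ on successive blocks of $\lceil4^k/k^2\rceil$ iterations, $k=1,2,\dots$. At time $t$, set $w=(-1)^t\delta_t^2$ deterministically. Since $\sum_t\delta_t^2<\infty$, Assumption 4.1(b) holds, and the limit distribution has $w=0$.

In every case $f_t$ is convex, and its gradient is $\eta$-Lipschitz and bounded by $\eta$ on $U$. Thus $L_g=L_h=1$ are valid constants. The only critical point of $f$ is $0$, and $C$ is compact. It therefore suffices to show that the event $E=\{x_t\to0\}$ is null.

**One step.** Let $A_t$ be the event that $\|x_t\|<1$ and $N_{g,t}^{-1}+N_{h,t}^{-1}\ge(1-\eta)\Lambda_t$. By frugality, $A_t$ holds for all large $t$ on $E$.

If $\|x_t\|<1$, the constraint is inactive, because $\|d_t\|\le2$. Then $d_t+\nabla f_t(x_{t+1})=W_t$, where $W_t=(1-\eta)(\bar\zeta-\bar\xi)$. Consequently,

$$\|d_t\|\ge\frac{\|W_t-\nabla f_t(x_t)\|}{1+\eta}.\tag{12}$$

Given $\mathcal F_t$, the vector $W_t$ has the form in Lemma C.1. On $A_t$ it has $v\ge(1-\eta)^3\Lambda_t$.

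**Cases (a) and (b).** Put $D_t=\mathbb E_t|d_t|^\alpha$. On $A_t$, Lemma C.1(i) and (12) give

$$D_t\ge\max\big\{\varrho|d_{t-1}|^\alpha,\ (\omega_t/\theta)^{\alpha/2},\ |f_t'(x_t)|^\alpha/4\big\}.$$

Apply Lemma 2.1 with $\Phi_t=-|d_{t-1}|^\alpha$ and $c_t=(1-1/\varrho)D_t$. Almost surely on $E$, we obtain $\sum_tD_t<\infty$, and hence

$$\sum_t\big(|d_t|^\alpha+\omega_t^{\alpha/2}+|f_t'(x_t)|^\alpha\big)<\infty.\tag{13}$$

In case (b) this is impossible, so $\mathbb P(E)=0$.

In case (a), $f_t'(x)=a\big(x+(-1)^t\delta_t\cos(x/\delta_t)\big)$. For every real $y$, we have $|y+\cos y|+|y-\cos y|\ge1$. Whenever $\delta_{t+1}=\delta_t$, it follows that

$$a\delta_t\le|f_t'(x_t)|+|f_{t+1}'(x_t)|\le|f_t'(x_t)|+|f_{t+1}'(x_{t+1})|+|d_t|.$$

So (13) would imply $\sum_k(\lceil4^k/k^2\rceil-1)2^{-k\alpha}<\infty$, which is false for $\alpha<2$. Again $\mathbb P(E)=0$.

**Case (c).** By Lemma C.1(ii) and (12), $d_t\ne0$ almost surely whenever $\|x_t\|<1$. Hence $A_t'=A_t\cap\{d_{t-1}\ne0\}$ holds for all large $t$, almost surely on $E$. On $A_t'$,

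$$\mathbb E_t\log\|d_t\|^2\ge\log\|d_{t-1}\|^2+\log(c_p\kappa\theta).$$

Apply Lemma 2.1 with $\Phi_t=-\log\|d_{t-1}\|^2$ and the positive constant $c_t=\log(c_p\kappa\theta)$. This gives $\mathbb P(E)=0$. $\square$

## D. Arbitrary Subgradient Selection

### D.1. Proof of Lemma 6.2

*Proof.* We have $\|v_j\|=\ell(v_j)=1$, $e_j(v_j)=0$, and $e_j(v_k)\in[1/4,1]$ for $k\ne j$. Let $z\in\operatorname{conv}\{v_k\}$. Then $e_j(z)\ge0$, with equality only at $z=v_j$. Moreover,

$$\|z\|^2\ge(1-e_j(z))^2\ge1-2e_j(z),\qquad e_j(z)+e_k(z)\ge\tfrac14\quad(k\ne j).$$

For every $a\in[-1,1]^{2J}$, it follows that

$$\phi(z,a)=a_j-16e_j(z)\ \text{ if }e_j(z)\le\tfrac1{16},\qquad\big|\phi(z,a)+16\min_ke_k(z)\big|\le1.\tag{14}$$

Also, for $\tau\in[0,2]$ and $\lambda\ge0$,

$$\tfrac12\|\tau z-\lambda v_j\|^2\ge\tfrac12(\tau-\lambda)^2-2\tau e_j(z).\tag{15}$$

We proceed by induction on $t$. The directional derivative is the support function of the subdifferential. Hence the greedy $x_{t+1}$ minimizes

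$$\bar g_t(x)-\bar h_t'(x_t;x-x_t)+\tfrac12\|x-x_t\|^2$$

over $C$. Up to a constant, this function equals $\frac12(\ell(u_1)+\ell(u_2))^2+\Psi_1(u_1)+\Psi_2(u_2)$, where

$$\Psi_i(u)=\overline{\phi(u,\xi_i)}-T_i(u)+\tfrac12\|u-\lambda_iv_{j_i}\|^2.$$

Here $T_i$ is block $i$ of $\bar h_t$ if $\lambda_i=0$, by positive homogeneity. If $\lambda_i>0$, only piece $j=j_i$ is active at $\lambda_iv_j$, so $T_i(u)=\bar\zeta_{ij}\ell(u)-64e_j(u)$.

Write $u=\tau z$, with $\tau=\ell(u)\in(0,2]$ fixed. We minimize over $z$.

If $\lambda_i>0$, bound each $\phi(u,\xi_i)$ below by its piece $j=j_i$. With (15), this gives

$$\Psi_i(\tau z)\ge-\tau\epsilon_{ij}+\tfrac12(\tau-\lambda_i)^2+46\tau e_j(z),\tag{16}$$

with equality at $z=v_j$. So $v_j$ is the only optimal $z$.

If $\lambda_i=0$, let $j$ minimize $e_j(z)$. When $e_j(z)\le1/16$, (14) and (15) again give (16), with equality at $v_j$. Otherwise they give

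$$\Psi_i(\tau z)\ge\tau(46e_j(z)-2)+\tau^2/2>\tau^2/2.$$

Since $\max_k\epsilon_{ik}\ge0$, the optimal $z$ are exactly the vertices $v_k$ that maximize $\epsilon_{ik}$.

In both cases the minimum over $z$ is $\frac12(\tau-b_i)^2$ plus a constant, and this formula also holds at $\tau=0$. It remains to minimize

$$\tfrac12(\tau_1+\tau_2)^2+\tfrac12\|\tau-b\|^2$$

over $[0,2]^2$. Its unique minimizer over $\mathbb R_+^2$ is characterized by (8), and lies in $[0,2]^2$ because $b_i\le4$. Each block stays on its ray or starts from zero, so the step has length $\|\lambda'-\lambda\|$. $\square$

### D.2. Estimates for the Noise

Condition on $\mathcal F_t$, and let $n=\min\{N_{g,t},N_{h,t}\}$. The variables $\epsilon_{ij}$, for $i\le2$ and $j\le J$, are independent copies of a symmetric variable $X$. Each $\max_j\epsilon_{ij}$ is distributed as the maximum $Y$ of $J$ independent copies of $|X|$.

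**Lemma D.1.** *The density of $X$ is at most $\sqrt n$, and*

$$\mathbb P(X\ge z)\le e^{-nz^2/4}\quad(z\ge0),\qquad\mathbb P(X\ge z)\ge e^{-6-40nz^2}\quad(0<z\le\tfrac13).\tag{17}$$

*If $m$ exceeds an absolute constant and $n\ge m$, then $z_*=\frac1{40}\sqrt{m/n}$ satisfies*

$$\mathbb P(Y<z_*)\le e^{-m},\qquad\mathbb E\log_+(z_*/Y)\le1.\tag{18}$$

*Proof.* The density bound follows from cube slicing and convolution. The upper tail bound is Hoeffding's inequality.

A sum $S$ of $k$ independent uniform variables on $[-1,1]$ has $\mathbb ES^2=k/3$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge\sqrt k/2)\ge1/96$.

Divide the smaller batch into $b=\lceil8nz^2\rceil\le n$ groups, each of size at least $n/(2b)$. With probability at least $96^{-b}$, its contribution to $X$ is at least $\sqrt{b/(8n)}\ge z$. The other batch contributes a nonnegative amount with probability $1/2$. Since $\frac12\,96^{-1-8nz^2}\ge e^{-6-40nz^2}$, this proves (17).

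Consequently, $\mathbb P(Y<z_*)\le\exp(-Je^{-6-m/40})\le e^{-m}$ for large $m$. The density bound also gives $\mathbb P(Y<z_*e^{-u})\le\sqrt m\,e^{-u}$. Integrating the geometric mean of these two bounds over $u\ge0$ gives $\mathbb E\log_+(z_*/Y)\le2m^{1/4}e^{-m/2}\le1$. $\square$

### D.3. Proof of Theorem 6.1

*Proof.* **Step 1: the assumptions and part (i).** The linear maps $\ell$ and $e_j$ have norms $\sqrt2$ and $1$. So $\phi(\cdot,a)$ is convex and $18$-Lipschitz, and $\phi(\cdot,0)$ is $16$-Lipschitz. Take $U=\{|\ell(u_1)|+|\ell(u_2)|<5\}$. On $U$, both functions in (7) are $100$-Lipschitz in $x$ and $5$-Lipschitz in the sample.

Put $Q(x)=\frac12(\ell(u_1)+\ell(u_2))^2$ and $\phi_0(x)=\sum_i\phi(u_i,0)$. Since $\xi$ and $\zeta$ have the same law, $f=Q-3\phi_0$. On $C$, we have $\phi_0\le0$ and $\|u_i\|\le\ell(u_i)$. Therefore $f(x)\ge Q(x)\ge\|x\|^2/2$ and $f(0)=0$. In particular, the origin is a minimizer, and so it is critical.

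Now let $x$ be critical, with normal vector $n_x\in\mathcal N_C(x)$. Both $g-Q$ and $h$ are sublinear, and a subgradient of a sublinear function at $x$ pairs with $x$ to give its value. Pairing the criticality relation with $x$ therefore gives

$$2Q(x)+\langle n_x,x\rangle=3\phi_0(x)\le0.$$

As $0\in C$, we have $\langle n_x,x\rangle\ge0$. Hence $x=0$, which proves (i). Since $C$ is compact, it remains to show that $E=\{x_t\to0\}$ is null.

**Step 2: the Lyapunov function.** At time $t\ge1$, put $r=\max\{\lambda_1,\lambda_2\}$ and $s=\|d_{t-1}\|$. Primes denote values at time $t+1$. Let $\gamma=10^{-9}$ and

$$A_t=\{r\le1/3,\ \ n\ge m,\ \ ns^2\le\gamma m\}.$$

On $E$, frugality gives $n\to\infty$ and, eventually, $\theta s^2/2\le\nu_t\le4\cdot10^4/n$. For large $p$ we have $m\ge p/3$. Thus, with $K=24\cdot10^4/\gamma$, the event $A_t$ holds for all large $t$ on $E$.

Set $B=60e^{6+360\gamma m}$. Assign a scale $R$ and a penalty $\Pi$ to each state as follows.

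| State | Definition | $R$ | $\Pi$ |
|---|---|---|---|
| I | $s\ge r/3$, exactly one $\lambda_i$ is zero | $s$ | $0$ |
| II | $\lambda=0$ | $s$ | $B$ |
| III | $s\ge r/3$, both $\lambda_i$ are positive | $r$ | $B$ |
| IV | $s<r/3$ | $r$ | $B+20$ |

From (8) we read off three facts:

$$\lambda_i'\le(b_i)_+/2;\qquad r'\ge\max_ib_i/3;\tag{19}$$

$$b_i>0\ \text{ and }\ b_i\ge2b_{3-i}\quad\Longrightarrow\quad\lambda_i'=b_i/2,\ \ \lambda'_{3-i}=0.\tag{20}$$

In every state, $r/3\le R\le3$. Also, $R>0$ almost surely: $R=0$ requires two consecutive iterates at the origin, which (19) and $Y>0$ exclude. Hence $\Phi_t=-\log R+\Pi$ is almost surely finite and is bounded below. We claim that, for large $m$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-1\quad\text{on }A_t.\tag{21}$$

Given (21), Lemma 2.1 with $c_t=1$ yields $\mathbb P(E)=0$. In the remaining steps, we condition on $\mathcal F_t$ and assume $A_t$.

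**Step 3: the change of scale.** In states I and II, some $b_i$ is a copy of $Y$, so $R'\ge r'/3\ge Y/9$. Moreover, $z_*\ge s/(40\sqrt\gamma)\ge700s$. By (18),

$$\mathbb E_t\log(R/R')\le\log(9/700)+1\le-3.\tag{22}$$

In states III and IV we have $R=r>0$. Put $b_*=\max_ib_i$. If $b_*\le0$, then $\lambda'=0$ and $R'=s'\ge r$. Otherwise $R'\ge b_*/9$. For $0<\varepsilon\le1/2$,

$$\mathbb P(0<b_*\le\varepsilon r)\le\min\big\{e^{-nr^2/16},\ 3\varepsilon r\sqrt n\big\}\le3\sqrt\varepsilon.$$

The exponential bound holds because the block of amplitude $r$ must receive noise at most $-r/2$. The other bound sums the density estimates for the two blocks, using $\mathbb P(Y\le y)\le2y\sqrt n$ for a block at zero. The last inequality follows by taking the geometric mean and using $we^{-w^2/16}\le2$.

The bound $3\sqrt\varepsilon$ is trivial for $\varepsilon>1/2$. Therefore

$$\mathbb E_t\log(R/R')\le\log9+\int_0^\infty3e^{-u/2}\,du\le9.\tag{23}$$

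**Step 4: the change of penalty.** We use $r'\le r+s'$ repeatedly.

*State I.* Say $\lambda_1=0<\lambda_2=r$. By (17) and (18), with probability at least $1-e^{-m}-e^{-m/102400}$,

$$b_1\ge z_*\qquad\text{and}\qquad b_2\le r+z_*/4\le3s+z_*/4\le z_*/2.$$

Then (20) gives $\lambda'=(b_1/2,0)$ and $s'\ge r'$, so the next state is I. By (22), the expected change of $\Phi$ is at most

$$-3+(B+20)\big(e^{-m}+e^{-m/102400}\big).$$

Since $360\gamma<1/102400$, this is at most $-1$ for large $m$.

*State II.* Here $s'\ge r'$, so the next state is not IV and the penalty cannot increase. By (22), the expected change of $\Phi$ is at most $-3$.

*State III.* Say $\lambda_1=r$. We have $r\le1/3$ and $nr^2\le9\gamma m$. By (17), symmetry and independence, the event $\{\epsilon_{1j_1}\le-r,\ \epsilon_{2j_2}\ge0\}$ has probability at least

$$\tfrac12e^{-6-360\gamma m}=30/B.$$

On this event, $b_1\le0<b_2$. So $\lambda_1'=0<\lambda_2'$, $s'\ge r$ and $r'\le2s'$. The next state is I, and the penalty falls by $B$. Otherwise the penalty rises by at most $20$. By (23), the expected change of $\Phi$ is at most $9+20-30=-1$.

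*State IV.* Say $\lambda_1=r$. With probability $1/2$, we have $b_1\le r$. Then (19) gives $\lambda_1'\le r/2$, so $s'\ge r/2$ and $r'\le3s'$. The process leaves state IV, and the penalty falls by at least $20$. The penalty can never rise from this state. By (23), the expected change of $\Phi$ is at most $9-10=-1$.

This proves (21). Every lower bound required of $m$ was an absolute constant, and these bounds determine $p_0$. $\square$

### D.4. Proof of Corollary 6.3

*Proof.* Theorem 4.4 gives the safe levels. Rule (4) satisfies Condition 4.2 and is $\theta$-frugal, so both lower bounds apply to it.

The instance of Theorem 5.2(a) extends to every dimension by constraining the extra coordinates to zero. Its function $H$ is differentiable, so all selections coincide. Hence no $\theta>1$ is safe for any class of selections.

For $p\ge p_0$, Theorem 6.1 shows that no $\theta\ge K/p$ is safe for greedy selections. For $p<p_0$, every $\theta\ge p_0/p$ exceeds $1$. Take $c=1/(4K_0)$ and $c'=\max\{K,p_0\}$. $\square$
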